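# Near-Optimal Restricted Isometry Property for Stratified α-Stable Random Projections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized Restricted Isometry Property (RIP) requires an $M\times N$ matrix to map the $l_\alpha$ norm of every $k$-sparse vector to an $l_p$ norm with relative error at most $\delta$. For $0<p\le1$ and $p<\alpha\le2$, this paper shows that a stratified $\alpha$-stable matrix with a flattened tail has this property with $O(\delta^{-2}k\log(eN/k))$ rows. No matrix improves on this by more than a factor of order $\log(1/\delta)$, provided that $k\ge2$, $\delta$ is small and $\log(N/k)\ge4\log^2(1/\delta)$. Independent stable entries do not achieve this rate, contrary to an earlier claim. For $\alpha<2$, $p<\alpha/2$, fixed $\delta\le1/2$ and fixed failure probability at most $1/4$, the number of rows that they need has exact order $k(N/k)^{p/(\alpha-p)}$.

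***Index Terms*—** Restricted Isometry Property, $\alpha$-Stable Random Variables, Latin Hypercube Sampling, Compressed Sensing

## 1. INTRODUCTION

Linear random projections shorten high-dimensional data while retaining a chosen distance. For the $l_\alpha$ distance, the natural entries are $\alpha$-stable [2]. Compressed sensing asks that one projection work for all sparse vectors at once. An $M\times N$ matrix $\Omega$ is said to satisfy RIP$(k,\delta)$ if

$$(1-\delta)\|x\|_\alpha^p\le\|\Omega x\|_p^p\le(1+\delta)\|x\|_\alpha^p \tag{1}$$

for every $x$ with at most $k$ nonzero entries. The case $\alpha=2$ was studied for Gaussian matrices in [3].

In [1], Otero and Arce state that a rescaled i.i.d. stable matrix satisfies (1) with $O(k\log(eN/k))$ rows, for fixed $\delta$, $1\le\alpha\le2$ and $p<\alpha/2$. Their proof takes exponentially small tail probabilities from a central limit approximation, whereas the true tails are polynomial when $\alpha<2$. Theorem 3 below shows that the statement itself fails for every $\alpha<2$. In [4], Krishnan treats i.i.d. matrices with $\alpha<1$ and gives a sufficient number of rows that grows like a power of $(eN/k)^k$.

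The closest positive results come from Banach space theory. Johnson and Schechtman [5] embedded $l_\alpha^k$ into $l_p^{O(k)}$ using signed permutations of a discretized stable variable, and Pisier [6] gave a related construction. Friedland and Guédon [7] showed that such operators satisfy (1) with $O(k\log(eN/k))$ rows for fixed $\delta$, when $2\alpha/(\alpha+2)<p<\alpha<2$ and $p\le1$. For smaller $p$ they obtained constant distortion. If $\delta$ is tracked, their deviation inequality [7, (9)] gives order $\delta^{-\alpha/(\alpha-p)}k\log(eN/(k\delta))$ rows. This exponent exceeds 2 throughout their range and is unbounded as $p\to\alpha$.

For a single subspace, that is $N=k$, order $\delta^{-2}k$ is known when $p=1<\alpha$ [8], and order $\delta^{-2}k\log k$ when $p<1$ [9]. Nearly matching lower bounds, as in [10], concern worst-case subspaces of $L_p$ rather than (1).

This paper obtains $O(\delta^{-2}k\log(eN/k))$ rows for all $0<p\le1$, $p<\alpha\le2$ and $1\le k\le N$ (Theorem 1). It proves a lower bound for arbitrary matrices, which matches up to $\log(1/\delta)$ when $k\ge2$, $\delta$ is small and $N/k$ is large in terms of $\delta$ (Theorem 2). It also determines the correct form of the theorem of [1] for independent entries (Theorem 3).

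## 2. STRATIFIED α-STABLE PROJECTIONS IN COMPRESSED SENSING

Throughout, $0<p\le1$ and $p<\alpha\le2$. Put

$$r=p/\alpha,\qquad L=k\log(eN/k),\qquad \Sigma_k=\{x\in\mathbb R^N:\|x\|_0\le k,\ \|x\|_\alpha=1\}.$$

The positive constants $c,C$ depend only on $\alpha$ and $p$ and may change from line to line. The inequality $\big||v|^p-|w|^p\big|\le|v-w|^p$ is used without comment.

Let $X$ have characteristic function $e^{-|t|^\alpha}$, and let $\mu=E|X|^p$. Define the decreasing function $Q$ on $(0,1)$ by $P(|X|>Q(v))=v$. The standard tail estimates [11] give $Q(v)\le Cv^{-1/\alpha}$. If $\alpha<2$, they also give $Q(v)\ge cv^{-1/\alpha}$ for $v\le1/2$.

For $0<\theta<1$, flatten the top of $Q$ without changing its $p$-th moment:

$$Q_\theta(v)=\begin{cases}T,& v\le\theta,\\ Q(v),& v>\theta,\end{cases}\qquad T^p=\frac1\theta\int_0^\theta Q(v)^p\,dv .$$

Then $Q_\theta$ is nonincreasing and, for a constant $C_0\ge1$,

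$$Q_\theta(v)\le C_0\max(v,\theta)^{-1/\alpha}. \tag{2}$$

Take uniform permutations $\pi_1,\dots,\pi_N$ of $\{1,\dots,M\}$, uniform variables $V_{ij}$ on $(0,1)$ and uniform signs $\chi_{ij}$, all independent. The *stratified matrix* is

$$\Omega=(\mu M)^{-1/p}(a_{ij}),\qquad a_{ij}=\chi_{ij}Q_\theta(U_{ij}),\qquad U_{ij}=\frac{\pi_j(i)-V_{ij}}M .$$

The array $U$ is a Latin hypercube sample [12]. Within a row, the $U_{ij}$ are independent and uniform. Within a column, each interval $((l-1)/M,l/M)$ contains exactly one of them. The *i.i.d. model* uses instead independent uniform $U_{ij}$ and $a_{ij}=\chi_{ij}Q(U_{ij})$. In either model, $a_i$ is the $i$-th row of $(a_{ij})$, $a$ is a generic row, and $E_Mf=M^{-1}\sum_if(a_i)$.

A few estimates for one row are needed. Let $\xi_1,\dots,\xi_N$ be independent, each distributed either as $X$ or as a stratified entry. For $t>0$,

$$P(|\xi_j|>t)\le Ct^{-\alpha},\qquad E|\xi_j|^p1_{\{|\xi_j|>t\}}\le Ct^{p-\alpha},\qquad E\min(t^2\xi_j^2,1)\le Ct^\alpha. \tag{3}$$

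The last two bounds follow by integrating the first. When $\alpha=2$, the third follows instead from $E\xi_j^2\le EX^2$, which is Jensen's inequality.

For $\|x\|_\alpha\le1$, put $z_j=x_j\xi_j$, and let $Z_1\ge Z_2\ge\cdots$ be the ordered values $|z_j|$, padded with zeros. Define

$$n(t)=\#\{j:|z_j|>t\},\qquad S=\sum_jz_j1_{\{|z_j|\le1\}},\qquad G_x=1+|S|^p+2n(1).$$

Independence, symmetry and (3) give $Ee^{\pm2S}\le\exp(C\sum_jE\min(z_j^2,1))\le C$ and $Ee^{4n(1)}\le C$. The Cauchy–Schwarz inequality, and union bounds over indices and pairs of indices, then give

$$Ee^{G_x}\le C,\qquad P(Z_1>t)\le Ct^{-\alpha},\qquad P(Z_2>t)\le Ct^{-2\alpha}. \tag{4}$$

Since $|\sum_jz_j|^p\le G_x\max(1,Z_1^p)$, Hölder's inequality and homogeneity give, for all $x$ and each fixed $1\le q<1/r$,

$$E|\langle\xi,x\rangle|^{pq}\le C_q\|x\|_\alpha^{pq}. \tag{5}$$

## 3. RIP FOR STRATIFIED α-STABLE RANDOM MATRICES

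**Theorem 1.** *Let $0<p\le1$, $p<\alpha\le2$ and $\nu=\max(0,2-\alpha/p)<1$. There is a constant $c_1\in(0,1/2]$ with the following property. Let $1\le k\le N$, $0<\delta<1$, $\epsilon=c_1\delta$ and $\theta=\epsilon/k$. If*

$$M\ge\epsilon^{-2}k\log(eN/k),$$

*then the stratified matrix satisfies RIP$(k,\delta)$ with probability at least $1-\exp(-\epsilon^2Mk^{-\nu})$. In particular, for $p\le\alpha/2$ this probability is at least $1-(k/eN)^k$.*

The proof consists of four lemmas and a final step that combines them. The variable $|\langle a,x\rangle|^p$ may have a very large variance, but this is caused by single large coordinates. Their contribution is additive over the columns, so stratification makes it almost deterministic, as in Stein's analysis of Latin hypercube sampling [13]. What remains is governed by $Z_2$, whose tail exponent is twice as large.

Lemma 1 bounds the bias caused by flattening. Lemma 2 handles the dependence between rows, and Lemma 3 is a chaining estimate. Lemma 4 controls the rows that contain two large coordinates. In Lemmas 3 and 4 it is assumed that $0<\epsilon\le1/2$ and $m:=\epsilon^2M\ge L$.

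**Lemma 1.** *In the stratified model, $\big|E|\langle a,x\rangle|^p-\mu\big|\le Ck\theta$ for all $x\in\Sigma_k$.*

**Proof:** Put $X_j=\chi_jQ(U_j)$ and $Y_j=\chi_jQ_\theta(U_j)$, with independent signs and uniform variables. By stability, $E|\sum_jx_jX_j|^p=\mu$. Replace $X_j$ by $Y_j$ for one $j$ in the support of $x$ at a time.

At step $j$, let $W$ be the sum of the other terms. It is independent of $(X_j,Y_j)$, and $E|W|^p\le C$ by (5). The two variables differ only on $\{U_j\le\theta\}$, where they have the same $p$-th absolute moment. Since $\big||v+W|^p-|v|^p\big|\le|W|^p$, the step changes the expectation by at most $2\theta E|W|^p$. There are at most $k$ steps. ∎

The next lemma uses the Carlen–Lieb–Loss inequality [14]: for a uniform permutation $\pi$ and nonnegative functions $g_i$,

$$E\prod_{i=1}^Mg_i(\pi(i))\le\prod_{i=1}^M\Big(\frac1M\sum_{l=1}^Mg_i(l)^2\Big)^{1/2}.$$

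Eberhard [15] used it in the same way for a single permutation.

**Lemma 2.** *In either model, let $f$ be a real function of $\zeta_i=(\chi_{ij},U_{ij})_{j\le N}$, and let $v>0$. Then*

$$P\Big(\sum_if(\zeta_i)>M\log Ee^{f}+2v\Big)\le e^{-v}. \tag{6}$$

*If $|f|\le B$ and $Ef^2\le\sigma^2$, then with probability at least $1-2e^{-v}$,*

$$|E_Mf-Ef|\le C\big(\sigma\sqrt{v/M}+Bv/M\big). \tag{7}$$

**Proof:** Given the permutations, the rows are independent. Put

$$g(l_1,\dots,l_N)=E\big[e^{f(\zeta_i)/2}\mid\pi_j(i)=l_j\text{ for all }j\big].$$

Apply the Carlen–Lieb–Loss inequality to $\pi_N$, then to $\pi_{N-1}$, and so on. Each step replaces $g$ by its quadratic mean in one variable. Together with Jensen's inequality, this gives

$$Ee^{\sum_if(\zeta_i)/2}\le\Big(M^{-N}\sum_l g(l)^2\Big)^{M/2}\le(Ee^f)^{M/2}.$$

For independent rows the same bound follows from Cauchy–Schwarz. Markov's inequality proves (6).

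For (7), apply (6) to $\pm\lambda(f-Ef)$ with $0<\lambda\le1/(2B)$. The logarithmic moment is at most $\lambda^2\sigma^2$, and it remains to optimize over $\lambda$. ∎

The usual volume argument, applied on each support, gives sets $\mathcal N_l\subset\Sigma_k$, $l\ge0$, with $\log|\mathcal N_l|\le C(l+1)L$ and the following property. Each $x\in\Sigma_k$ has a point $y\in\mathcal N_l$ such that $x-y$ is $k$-sparse and $\|x-y\|_\alpha\le2^{-l}$. This also holds for $\alpha<1$, using the metric $\|x-y\|_\alpha^\alpha$.

Put $l_*=\lceil p^{-1}\log_2(1/\epsilon)\rceil$ and $\mathcal N=\mathcal N_{l_*}$. For any matrix $A$,

$$\sup_{x\in\Sigma_k}\big|\|Ax\|_p^p-1\big|\le2\lambda+2\epsilon,\qquad\text{where }\lambda=\max_{y\in\mathcal N}\big|\|Ay\|_p^p-1\big|. \tag{8}$$

Indeed, let $R=\sup_{\Sigma_k}\|Ax\|_p^p$. Replacing $x$ by its net point changes $\|Ax\|_p^p$ by at most $\epsilon R$. Hence $R\le2(1+\lambda)$, and (8) follows.

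**Lemma 3.** *In either model, let $f_x$ and $H_x\ge0$, $x\in\Sigma_k$, be functions of a row. Suppose that, for some $q>2$ and $0<\gamma<1$ depending only on $\alpha,p$,*

$$E|f_x|^q\le C,\qquad E|f_x-f_y|\le C\|x-y\|_\alpha^p,\qquad |f_x|\le C\epsilon^{-\gamma}G_x+H_x .$$

*Then, with probability at least $1-e^{-2m}$,*

$$|E_Mf_x-Ef_x|\le C\epsilon+E_MH_x\qquad\text{for all }x\in\mathcal N.$$

**Proof:** Choose $\gamma'\in(\gamma,1)$ with $\gamma'(q-1)\ge1$. Let $C'$ be the constant in the third hypothesis, and let $\bar f_x$ be $f_x$ clipped to $[-B,B]$, where $B=C'\epsilon^{-\gamma'}$. Then $E|f_x-\bar f_x|\le CB^{1-q}\le C\epsilon$, and

$$|f_x-\bar f_x|\le C'\epsilon^{-\gamma}D_x+H_x,\qquad D_x=(G_x-\epsilon^{\gamma-\gamma'})_+ .$$

By (4), $Ee^{D_x}\le1+C\exp(-\epsilon^{\gamma-\gamma'})\le1+C\epsilon^2$.

Put $v_l=\log|\mathcal N_l|+(l+4)m\le C(l+1)m$, and apply (6) with $v=v_{l_*}$. Outside an event of probability $e^{-4m}$, every $x\in\mathcal N$ satisfies

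$$\epsilon^{-\gamma}E_MD_x\le C(l_*+1)\epsilon^{2-\gamma}\le C\epsilon .$$

It remains to treat $\bar f_x$. Link each point of $\mathcal N_l$ to a fixed point of $\mathcal N_{l-1}$ within distance $2^{1-l}$. This writes $\bar f_x$ as a sum of one term from each level $l=0,\dots,l_*$, with at most $|\mathcal N_l|$ possible terms at level $l$. Each term is bounded by $2B$. Clipping is a contraction, so interpolation between the first two hypotheses bounds the root mean square of a level-$l$ term by $C2^{-cl}$.

Apply (7) with $v=v_l$ to every such term. This gives, for all $x\in\mathcal N$,

$$|E_M\bar f_x-E\bar f_x|\le C\sum_{l=0}^{l_*}\Big(2^{-cl}\sqrt{l+1}\,\epsilon+(l+1)\epsilon^{2-\gamma'}\Big)\le C\epsilon .$$

Since $m\ge1$, the total failure probability is at most $e^{-4m}+2\sum_{l\ge0}e^{-(l+4)m}\le e^{-2m}$. ∎

The last lemma is a multiscale version of the collision count used for expander matrices in [16].

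**Lemma 4.** *In the stratified model with $\theta=\epsilon/k$, put*

$$\tau=C_0\epsilon^{-1/\alpha},\qquad H_x=2\sum_{l\ge2}(Z_l^p-\tau^p)_+,\qquad u=mk^{-\nu}.$$

*With probability at least $1-e^{-2u}$, one has $E_MH_x\le C\epsilon$ for all $x\in\Sigma_k$.*

**Proof:** Let $n_i(t)=\#\{j:|x_ja_{ij}|>t\}$ and $K_x(t)=\sum_i(n_i(t)-1)_+$. With $t_l=\tau2^{l/\alpha}$,

$$\sum_iH_x(a_i)=2\int_\tau^\infty K_x(t)\,pt^{p-1}dt\le C\epsilon^{-r}\sum_{l\ge0}2^{lr}K_x(t_l). \tag{9}$$

Put $k_l=k2^{-l}$. By (2), the inequality $|x_ja_{ij}|>t_l$ implies

$$\max(U_{ij},\theta)<\theta k_l|x_j|^\alpha .$$

In particular, $K_x(t_l)=0$ unless $k_l>1$. For such $l$, define $w_j=\lceil k_l|x_j|^\alpha\rceil$ if $k_l|x_j|^\alpha>1$, and $w_j=0$ otherwise. Then $\sum_jw_j\le2k_l$ and

$$K_x(t_l)\le K(w):=\sum_i\big(\#\{j:U_{ij}<\theta w_j\}-1\big)_+ .$$

Let $\mathcal W_l$ be the set of nonnegative integer vectors with sum at most $2k_l$. It has $\binom{N+\lfloor2k_l\rfloor}{\lfloor2k_l\rfloor}$ elements, so

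$$\log|\mathcal W_l|\le2k_l\log(3eN/k_l)\le C(l+1)2^{-l}L .$$

Fix $w\in\mathcal W_l$. In one row, the count $b=\#\{j:U_{ij}<\theta w_j\}$ is a sum of independent indicators with mean $\lambda\le2\epsilon2^{-l}\le1$. Thus $P(b\ge d)\le\lambda^d/d!$, and $Ee^{(b-1)_+}\le1+C\lambda^2$.

Apply (6) with $v=\log|\mathcal W_l|+k_l+2u$. Since $\sum_{l:k_l>1}e^{-k_l}<1$, with probability at least $1-e^{-2u}$ one has, for all these $l$ and all $w\in\mathcal W_l$,

$$K(w)\le C(l+1)2^{-l}m+4u .$$

There is also a deterministic bound. Because $M\theta\ge1$, column $j$ has at most $\lceil M\theta w_j\rceil\le2M\theta w_j$ indices $i$ with $U_{ij}<\theta w_j$. Hence $K(w)\le4\epsilon M2^{-l}$. Combining the two bounds,

$$K_x(t_l)\le C(l+1)2^{-l}m+4\min(u,\epsilon M2^{-l}).$$

Insert this in (9) and sum the geometric series over $2^l<k$:

$$E_MH_x\le C\epsilon^{2-r}+C\min\Big\{\Big(\frac k\epsilon\Big)^r\frac uM,\ \Big(\frac uM\Big)^{1-r}\Big\}.$$

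If $r\le1/2$, then $u/M=\epsilon^2$, and the minimum is at most $\epsilon^{2-2r}\le\epsilon$. If $r>1/2$, put $y=\epsilon k^{(1-r)/r}$. The two terms in the minimum then equal $\epsilon y^{1-r}$ and $\epsilon y^{1-2r}$. The exponents have opposite signs, so one of the terms is at most $\epsilon$. ∎

**Proof of Theorem 1.** Split $|\langle a,x\rangle|^p=g_x(a)+f_x(a)$, where

$$g_x(a)=\sum_j(|x_ja_j|^p-1)_+ .$$

*The additive part.* For a monotone function on $(0,1)$ with values in $[0,b]$, an average over one point from each of the $M$ strata is within $b/M$ of the integral. Apply this to each column. By (2) and $k/M\le\epsilon^2$,

$$|E_Mg_x-Eg_x|\le\frac{T^p\|x\|_p^p}M\le\frac{C(k/\epsilon)^rk^{1-r}}M\le C\epsilon . \tag{10}$$

*The remainder.* If $n(1)=0$, then $f_x=|S|^p$. Otherwise put $W=\sum_{l=2}^{n(1)}Z_l^p$. Then $|\langle a,x\rangle|^p$ is within $|S|^p+W$ of $Z_1^p$, and $g_x$ is within $1+W$ of $Z_1^p$. In both cases,

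$$|f_x|\le1+|S|^p+2\sum_{l=2}^{n(1)}Z_l^p .$$

It follows that $|f_x|\le G_x\max(1,Z_2^p)$. By (4), $E|f_x|^q\le C$ for $q=1+1/r$, which lies in $(2,2/r)$. It also follows that $|f_x|\le\tau^pG_x+H_x$, with $\tau$ and $H_x$ as in Lemma 4. Here $\tau^p=C\epsilon^{-r}$.

For $x,y\in\Sigma_k$, let $b_j=\max(|x_j|,|y_j|)$. The $j$-th terms of $g_x$ and $g_y$ both vanish unless $b_j|a_j|>1$. By (3) and Hölder's inequality,

$$E|g_x-g_y|\le C\sum_j|x_j-y_j|^pb_j^{\alpha-p}\le C\|x-y\|_\alpha^p .$$

Together with (5), this gives $E|f_x-f_y|\le C\|x-y\|_\alpha^p$. Thus Lemma 3 applies with $\gamma=r$.

*Conclusion.* Lemmas 1, 3 and 4, together with (10), give $\big|\|\Omega x\|_p^p-1\big|\le C\epsilon$ on $\mathcal N$. By (8), a bound of the same form holds on $\Sigma_k$, and it is at most $\delta$ when $c_1$ is small enough. Since $m\ge u\ge1$, the failure probability is at most $e^{-2m}+e^{-2u}\le e^{-u}$. ∎

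For $N=k$, Theorem 1 embeds $l_\alpha^k$ into $l_p^M$ with $M=O(k/\delta^2)$. For large $N/k$, the next theorem shows that there is little room for improvement.

**Theorem 2.** *Let $0<p\le1$ and $p<\alpha\le2$. There is $\delta_0>0$, depending only on $\alpha,p$, such that the following holds for $2\le k\le N$ and $0<\delta\le\delta_0$. Every $M\times N$ matrix with RIP$(k,\delta)$ satisfies*

$$M\ge c\,k\,\delta^{2s-2}\Big(s\log\frac Nk-\log\frac2\delta\Big)\qquad\text{for all }0<s\le\tfrac12 .$$

*In particular, if $\log(N/k)\ge4\log^2(1/\delta)$, then*

$$M\ge c\,\frac{k\log(N/k)}{\delta^2\log(1/\delta)} .$$

The last theorem shows that the i.i.d. matrix has to be modified.

**Theorem 3.** *Let $0<p\le1$, $p<\alpha<2$, $1\le k\le N$, $0<\delta\le1/2$ and $0<\eta\le1/4$. Let $\Phi$ be an $M\times N$ matrix of independent copies of $X$, and put*

$$\beta=\frac p{\alpha-p},\qquad M_*=k(N/k)^\beta+(N/\eta)^\beta .$$

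*(a) If some deterministic multiple of $\Phi$ satisfies RIP$(k,\delta)$ with probability at least $1-\eta$, then $M\ge cM_*$.*

*(b) If $p<\alpha/2$ and $M\ge C\delta^{-1-\beta}M_*+C\delta^{-2}(L+\log(1/\eta))$, then $(\mu M)^{-1/p}\Phi$ satisfies RIP$(k,\delta)$ with probability at least $1-\eta$.*

For fixed $\delta$ and $p<\alpha/2$, the threshold therefore has exact order $M_*$. Already for $k=1$ it is a power of $N$, whereas [1] asserts that order $\log N$ is enough. Theorems 2 and 3 are proved in Appendices A and B.

## 4. CONCLUSIONS

For $0<p\le1$ and $p<\alpha\le2$, stratifying and flattening a stable matrix gives the generalized RIP with $O(\delta^{-2}k\log(eN/k))$ rows. This includes the range $0<\alpha<1$ left open in [1]. It also lowers the exponent $\alpha/(\alpha-p)$ obtained from [7] to 2. Under the hypotheses of the last assertion of Theorem 2, the number of rows is optimal among all matrices up to a factor $\log(1/\delta)$. Whether that factor can be removed is not settled here, and the range $1<p<\alpha$ is not treated.

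## 5. APPENDIX A

This appendix proves Theorem 2. The plan is to find two sparse vectors whose supports are almost disjoint but whose images are correlated. The pair is generated by the *pretty good measurement* of quantum information theory, which Alrabiah and Guruswami [17] used to bound the size of binary codes. The overlap is bounded by a Rényi-divergence argument of the kind used for strong converses [18].

Only matrix inequalities are needed. In this appendix, $\|\cdot\|_{(q)}$ is the Schatten norm. Besides Hölder's inequality for these norms, the proof uses the Lieb–Thirring inequality [19]:

$$\operatorname{tr}(BAB)^q\le\operatorname{tr}(B^qA^qB^q)\qquad\text{for }A,B\succeq0,\ q\ge1 .$$

Given $h$ disjoint blocks of $n$ indices each, a *block vector* has exactly one nonzero entry, equal to $\pm1$, in each block, and is zero elsewhere. Let $\mathcal X$ be the set of block vectors.

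**Lemma 5.** *Let $\phi_1,\dots,\phi_M:\mathbb R^N\to[-2,2]$. Suppose that $\sum_i(\phi_i(x)-\phi_i(x^-))^2\le D$ whenever $x^-$ is obtained from $x\in\mathcal X$ by deleting one nonzero entry. For $0<\kappa\le1/4$, there is an exchangeable pair $(x,y)$ of uniform elements of $\mathcal X$ such that:*

*(a) $Ef(x)f(y)\ge0$ for every real function $f$.*

*(b) $E\phi_i(x)\phi_i(y)\ge c\kappa\,(E\phi_i(x)^2)^2$ for every $i$.*

*(c) For each block and each $0<s\le1/2$, the probability that $x$ and $y$ use the same index of that block is at most $n^{-s}\exp(2\kappa^{2-2s}D)$.*

**Proof:** With $u_\omega=(\cos\omega,\sin\omega)^{\mathsf T}$, define

$$\rho(\omega)=\kappa^2I+(1-2\kappa^2)u_\omega u_\omega^{\mathsf T},\qquad \rho_x=\bigotimes_{i=1}^M\rho(\kappa\phi_i(x)),\qquad \bar\rho=\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\rho_x .$$

These matrices are positive definite and have trace one. The matrices $P_y=|\mathcal X|^{-1}\bar\rho^{-1/2}\rho_y\bar\rho^{-1/2}$, $y\in\mathcal X$, sum to the identity. Choose $x$ uniformly, and then choose $y$ with probability $\operatorname{tr}(\rho_xP_y)$. The joint law is symmetric.

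*(a)* With $F=E[f(x)\rho_x]$,

$$Ef(x)f(y)=\|\bar\rho^{-1/4}F\bar\rho^{-1/4}\|_{(2)}^2\ge0 .$$

*(b)* Take $f=\phi_i$. Let $B$ act as $e_1e_2^{\mathsf T}$ on the $i$-th tensor factor and as the identity on the others. Since $|2\kappa\phi_i|\le1$,

$$\operatorname{tr}(FB)=\tfrac12(1-2\kappa^2)\,E[\phi_i\sin(2\kappa\phi_i)]\ge c\kappa E\phi_i^2 .$$

The diagonal entries of $\rho(\kappa\phi_i)$ are at most $1$ and $5\kappa^2$, respectively. By Cauchy–Schwarz,

$$\|\bar\rho^{1/4}B\bar\rho^{1/4}\|_{(2)}^2=\operatorname{tr}(\bar\rho^{1/2}B\bar\rho^{1/2}B^{\mathsf T})\le\big(\operatorname{tr}(\bar\rho BB^{\mathsf T})\operatorname{tr}(\bar\rho B^{\mathsf T}B)\big)^{1/2}\le\sqrt5\,\kappa .$$

A second application of Cauchy–Schwarz gives $(\operatorname{tr}FB)^2\le\sqrt5\,\kappa\,E\phi_i(x)\phi_i(y)$, which proves (b).

*(c)* Fix a block. Let $\Pi_j$ be the sum of the $P_y$ for which $y$ uses the index $j$ of this block. Then $\Pi_j\succeq0$ and $\sum_j\Pi_j=I$. Let $J$ be the index used by $x$, let $x^-$ be $x$ with that entry deleted, and put $\varrho=\rho_{x^-}$. The probability to be bounded is $E\operatorname{tr}(\rho_x\Pi_J)$. By Hölder's inequality,

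$$\operatorname{tr}(\rho_x\Pi_J)\le\|\varrho^{-s/2}\rho_x\varrho^{-s/2}\|_{(1/(1-s))}\ \|\varrho^{s/2}\Pi_J\varrho^{s/2}\|_{(1/s)} . \tag{11}$$

By the Lieb–Thirring inequality and $\Pi_J^{1/s}\preceq\Pi_J$, the second factor is at most $(\operatorname{tr}\varrho\Pi_J)^s$. The index $J$ is uniform and independent of $\varrho$, so $E\operatorname{tr}\varrho\Pi_J=1/n$. By Jensen's inequality, the second factor has mean at most $n^{-s}$.

The first factor in (11) is a product over $i$. After a rotation, its $i$-th term is the norm of

$$W=\rho(0)^{-s/2}\rho(\omega)\rho(0)^{-s/2},\qquad\omega=\kappa(\phi_i(x)-\phi_i(x^-)).$$

Put $\lambda_1=(1-\kappa^2)^{1-s}$ and $\lambda_2=\kappa^{2-2s}\le\lambda_1/2$. Then $\det W=\lambda_1\lambda_2$ and $\operatorname{tr}W=\lambda_1+\lambda_2+\Delta$, where

$$0\le\Delta=(1-2\kappa^2)\big(\kappa^{-2s}-(1-\kappa^2)^{-s}\big)\sin^2\omega\le\kappa^{-2s}\omega^2 .$$

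The eigenvalues of $W$ are therefore $t\lambda_1$ and $\lambda_2/t$ for some $t\ge1$, and

$$\Delta=(t-1)(\lambda_1-\lambda_2/t)\ge(t-1)\lambda_1/2 .$$

So they are at most $\lambda_1+2\Delta$ and $\lambda_2$. The vector $(\lambda_1,\lambda_2)$ has $l_{1/(1-s)}$ norm one, whence $\|W\|_{(1/(1-s))}\le1+2\Delta\le\exp(2\kappa^{-2s}\omega^2)$. Multiplying over $i$ bounds the first factor in (11) by $\exp(2\kappa^{2-2s}D)$. ∎

**Proof of Theorem 2.** Let $A$ satisfy RIP$(k,\delta)$. Put $h=\lfloor k/2\rfloor$ and $n=\lfloor N/(2h)\rfloor\ge N/(2k)$. Keep $2nh$ columns, and discard the rows that vanish on all of them. It suffices to bound the number of remaining rows, again called $M$.

*Choice of columns.* Divide the columns into $h$ blocks of size $2n$, and let $x'$ be a uniform block vector for this partition. Define $\sigma_i>0$ by $\sigma_i^p=E|(Ax')_i|^p$. By the RIP,

$$h^r/2\le\sum_i\sigma_i^p\le2h^r .$$

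Fix $i$, and let $V=\sum_{j\in\operatorname{supp}x'}\min(A_{ij}^2/\sigma_i^2,1)$. Khintchine's inequality gives $EV^{p/2}\le C$. Since $V$ is a sum of $h$ independent variables in $[0,1]$, one has $\operatorname{Var}V\le EV$. If $EV\ge8$, Chebyshev's inequality gives $P(V\ge EV/2)\ge1/2$. Hence $EV\le C$ in all cases.

Summing over $i$ shows that $d_j=\sum_i\min(A_{ij}^2/\sigma_i^2,1)$ has average at most $CM/h$ over the $2nh$ columns. So $nh$ of the columns satisfy $d_j\le2CM/h$. Divide these into $h$ blocks of size $n$, and let $\mathcal X$ be the corresponding set of block vectors. The functions

$$\phi_i(x)=\arctan\big((Ax)_i/\sigma_i\big)$$

satisfy the hypothesis of Lemma 5 with $D\le CM/k$.

*The functions $\phi_i$ are not small.* Fix $x\in\mathcal X$. A coordinate shared by $x$ and $x'$ contributes $2^{\alpha-1}\le2$ on average to $\|x+x'\|_\alpha^\alpha$. Therefore $E\|x+x'\|_\alpha^p\le(2h)^r$. Use the inequality $|v|^p+|w|^p-|v+w|^p\le2\min(|v|^p,|w|^p)$ in each row, average over $x'$, and apply the RIP:

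$$2\sum_i\min\big(|(Ax)_i|^p,\sigma_i^p\big)\ge\big(2(1-\delta)-2^r(1+\delta)\big)h^r\ge ch^r .$$

The last step holds for small $\delta_0$, because $r<1$. Thus $\sum_i\sigma_i^p|\phi_i(x)|^p\ge ch^r$. Average over $x\in\mathcal X$, and apply Jensen's inequality with weights proportional to $\sigma_i^p$, to obtain

$$\sum_i\sigma_i^p\,(E\phi_i(x)^2)^2\ge ch^r . \tag{12}$$

*Correlation of the images.* Let $(x,y)$ be the pair from Lemma 5, and put

$$\Gamma=\|A(x+y)\|_p^p-\|A(x-y)\|_p^p .$$

By Lemma 5(a), $[f]=(Ef(x)f(y))^{1/2}$ is a seminorm. Recall the identities

$$|v+w|^p-|v-w|^p=c_p\int_0^\infty\frac{\sin tv\,\sin tw}{t^{1+p}}\,dt,\qquad\arctan v=\int_0^\infty\frac{e^{-t}\sin tv}t\,dt ,$$

where $c_p>0$. Put $\psi_{i,t}(x)=\sin(t(Ax)_i/\sigma_i)$. The second identity, the triangle inequality and Cauchy–Schwarz give

$$[\phi_i]^2\le\int_0^\infty e^{-2t}t^{p-1}dt\ \int_0^\infty[\psi_{i,t}]^2\,t^{-1-p}dt .$$

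The first identity, Lemma 5(b) and (12) now yield

$$E\Gamma=c_p\sum_i\sigma_i^p\int_0^\infty[\psi_{i,t}]^2\,t^{-1-p}dt\ge c\sum_i\sigma_i^p[\phi_i]^2\ge c\kappa h^r .$$

*Comparison with the RIP.* Let $b$ be the fraction of blocks in which $x$ and $y$ use the same index. Both $\|x\pm y\|_\alpha^\alpha$ lie between $2h(1-b)$ and $2h(1+b)$. The RIP gives

$$\Gamma\le(2h)^r\big((1+\delta)(1+b)^r-(1-\delta)(1-b)^r\big)\le4h^r(\delta+b).$$

By Lemma 5(c), there is a constant $c_2\in(0,1]$ such that

$$c_2\kappa\le\delta+n^{-s}\exp(C\kappa^{2-2s}M/k).$$

Choose $\kappa=2\delta/c_2$, which is at most $1/4$ for small $\delta_0$. Then $\delta n^s\le\exp(C\delta^{2-2s}M/k)$. Since $n^s\ge(N/k)^s/2$, the first assertion follows. For the second, take $\delta_0\le e^{-2}$ and $s=1/\log(1/\delta)$. ∎

## 6. APPENDIX B

This appendix proves Theorem 3. Note that $\beta=r/(1-r)$ and $1+\beta=1/(1-r)$.

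**Proof of Theorem 3(a).** Suppose that $\lambda\Phi$, with $\lambda>0$, satisfies the RIP with probability at least $1-\eta$. Then $\lambda^p\mu M=E\|\lambda\Phi e_1\|_p^p\ge3/8$. Hence, with probability at least $1-\eta$,

$$\|\Phi x\|_p^p\le4\mu M\qquad\text{for all }x\in\Sigma_k. \tag{13}$$

Take $v=2\eta/(MN)$. Some entry exceeds $Q(v)$ in absolute value with probability at least $1-e^{-2\eta}>\eta$. This event must intersect (13), so $c(MN/\eta)^r\le4\mu M$. That is, $M\ge c(N/\eta)^\beta$.

Next, $M\ge k$, because the RIP makes any $k$ columns linearly independent. This proves $M\ge ck(N/k)^\beta$ when $N<8$. For $N\ge8$, form $k$ disjoint groups of $\lfloor M/k\rfloor$ rows, and take $v=4k/(MN)\le1/2$. A group has no entry larger than $Q(v)$ in absolute value with probability at most $e^{-2}$. By Markov's inequality, at least $k/2$ groups have such an entry with probability at least $1-2e^{-2}>\eta$.

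Fix an outcome in which this event and (13) both hold, and select one large entry from each such group. Let $x$ have random signs on the columns of the selected entries, and zeros elsewhere. Each selected row satisfies $|(\Phi x)_i|\ge Q(v)$ with probability at least $1/2$. So some choice of signs gives $\|\Phi x\|_p^p\ge kQ(v)^p/4$, while $\|x\|_\alpha^p\le k^r$. By (13), $k^{1-r}(MN/k)^r\le CM$, which is $M\ge ck(N/k)^\beta$. ∎

**Proof of Theorem 3(b).** Here $r<1/2$ and $\beta<1$. Put $\epsilon=c\delta$ with $c$ small. By the hypothesis on $M$, one may assume that

$$m=\epsilon^2M\ge L+\log(1/\eta),\qquad M\ge\epsilon^{-1-\beta}M_* .$$

In the i.i.d. model, set

$$f_x=|\langle a,x\rangle|^p,\qquad\tau^p=\epsilon^{-\beta},\qquad H_x=\sum_j(|x_ja_j|^p-\tau^p)_+ .$$

Then $Ef_x=\mu$ and $f_x\le\tau^pG_x+H_x$. By (5), Lemma 3 applies with $q=1+1/(2r)$ and $\gamma=\beta$. Its failure probability is $e^{-2m}\le\eta/2$. In view of (8), it suffices to show that $\sup_{\Sigma_k}E_MH_x\le C\epsilon$ with probability at least $1-\eta/2$.

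If $d$ independent nonnegative variables have tails at most $Kt^{-1/r}$, a union bound shows that the $l$-th largest, $b_l^*$, satisfies

$$P(b_l^*>t)\le\big(eKd\,t^{-1/r}/l\big)^l. \tag{14}$$

Apply this to the values $|a_{ij}|^p$ in column $j$, and put $y_l=(C_2M/l)^r$. For a suitable constant $C_2$, one has $P(b_l^*>ty_l)\le2^{-l}t^{-1/r}$ for $t\ge1$. Since $y_l\le y_1$, it follows that $P((b_l^*-y_l)_+>ty_1)\le2^{-l}t^{-1/r}$ for all $t>0$.

Define the excess of the column by $R_j=\sum_l(b_l^*-y_l)_+$. Splitting $t$ into the parts $t/(l(l+1))$ gives

$$P(R_j>ty_1)\le\sum_{l\ge1}2^{-l}(l(l+1))^{1/r}\,t^{-1/r}\le Ct^{-1/r}.$$

The $R_j$ are thus independent, with tails at most $CMt^{-1/r}$. Apply (14) again. With probability at least $1-\sum_{l\ge1}3^{-l}\eta=1-\eta/2$, their ordered values satisfy

$$R_l^*\le\big(CMN\eta^{-1/l}/l\big)^r\qquad\text{for all }l. \tag{15}$$

For $x\in\Sigma_k$,

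$$\sum_iH_x(a_i)\le\sum_j\sum_l(|x_j|^py_l-\tau^p)_++\sum_j|x_j|^pR_j .$$

Comparing the inner sum with an integral bounds the first term by $CM\tau^{p-\alpha}\sum_j|x_j|^\alpha=C\epsilon M$. By Hölder's inequality and (15), the second term is at most

$$\Big(\sum_{l\le k}(R_l^*)^{1/(1-r)}\Big)^{1-r}\le CM^r\Big(N^\beta\sum_{l\le k}\eta^{-\beta/l}l^{-\beta}\Big)^{1-r}.$$

In the last sum, the terms with $l\ge\log(1/\eta)$ contribute at most $Ck^{1-\beta}$. The others contribute at most $\eta^{-\beta}+\eta^{-\beta/2}\log(1/\eta)\le C\eta^{-\beta}$. The second term is therefore at most $CM^rM_*^{1-r}\le C\epsilon M$. ∎
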